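\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eqn}[1]{Eqn.~(\ref{#1})}
\newcommand{\err}{\tilde{\theta}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Order-Optimal Causal Forgetting for Recursive Least Squares\\
with Bounded Covariance under Weak Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a recursive least-squares estimator can
converge when its information matrix must stay between fixed bounds. The data
are bounded and noise-free, there are at least two parameters, and every window
of $s$ samples has excitation level $\gamma$. For long windows and a diagonal
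initial covariance, the exponential forgetting algorithm of Shin and Lee is
shown to have a worst-case rate of order $\gamma/s^3$. Under a mild separation
of the two bounds, a new algorithm keeps uniform stability and raises the rate
to order $\gamma/s^2$, without knowing $s$ or $\gamma$. When $\gamma/s$ is
small and $s$ is large, no causal forgetting rule that only removes information
achieves a better order. Without persistent excitation, the new algorithm
converges under a summability condition on the excitation profile, and no such
rule can guarantee convergence for a profile that violates it.
\end{abstract}

\section{Introduction}

Recursive least squares (RLS) can follow changing parameters only if it
discards old information. Exponential forgetting (EF) does so at a fixed rate,
and converges exponentially under persistent excitation (PE) \cite{Johnstone}.
When the excitation is poor, however, its covariance can grow without bound,
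which is known as estimator windup. A forgetting rule is therefore usually
required to hold the covariance between two positive bounds. The upper bound
limits the sensitivity to noise, and the lower bound keeps the estimator
responsive.

Several rules meet this requirement. The directional forgetting (DF) algorithm
of Cao and Schwartz \cite{Cao}, extended in \cite{SIFt}, forgets only along the
incoming data. Shin and Lee \cite{Shin} add a multiple of the identity to the
EF information update. Their main result \cite[Theorem~6]{Shin} is exponential
stability with PE and uniform stability without it; no rate is given. Lai and
Bernstein studied a matrix version of this update, called exponential resetting
\cite{ER}. They also proved stability and explicit robustness bounds for all
\emph{proper} rules, namely those whose forgetting step only removes
information, under covariance bounds \cite{GF}. An earlier general framework is
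\cite{Parkum}. For a PE window $s$ and level $\gamma$, the error bound in
\cite[Theorem~3]{GF} is of order $s^3/\gamma$.

The same cubic dependence is known for the gradient algorithm in continuous
time. Chitour, Mason and Prandi \cite{Chitour} proved that, in a fixed
dimension, its worst-case rate has order $\gamma/[(1+\bar\gamma^2)s]$. Here
$\bar\gamma$ bounds the information in a window from above, and may be
proportional to $s$. They also showed that the related convergence condition
without PE \cite{Barabanov,Praly} is sharp. The cubic dependence can be avoided
by letting the gain shrink, or the memory grow, with $s$. This requires $s$ to
be known, and it gives up the fixed covariance bounds.

This paper asks for the best rate when those bounds are kept. The analysis
gives three results for bounded, noise-free data and $n\ge2$ parameters. First,
for long windows and a diagonal initial covariance, no tuning of the algorithms
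in \cite{Shin,Cao} within the bounds does better than order $\gamma/s^3$
(Theorem~\ref{thm:old}). Second, if the bounds are mildly separated, a new rule
achieves order $\gamma/s^2$ for all $s$ and $\gamma$ simultaneously, and is
uniformly stable for all data (Theorem~\ref{thm:main}). Third, for long windows
and small $\gamma/s$, no causal proper rule achieves a better order, even if it
knows $s$ and $\gamma$ and uses the prediction errors (Theorem~\ref{thm:opt}).
For $n=2$, the last two results match up to an absolute constant, including the
dependence on the covariance bounds. Each result has a counterpart without PE,
and together these give an exact threshold for guaranteed convergence.
Estimators that reuse stored or filtered outputs, such as \cite{Ortega}, have a
different form and are not covered by the optimality claim.

Section~\ref{sec:prelim} defines the class of algorithms and the excitation
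conditions. Section~\ref{sec:old} treats the existing algorithms.
Section~\ref{sec:new} presents the new algorithm and proves its stability and
optimality. Section~\ref{sec:ex} gives two examples, and
Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $y(t)=\phi^T(t)\theta$ for $t\ge1$, where $\theta\in\mathbb R^n$ and
$n\ge2$. Throughout, the data satisfy $\|\phi(t)\|^2\le c$. We consider the
algorithms
\begin{align}
\hat\theta(t)&=\hat\theta(t-1)+P(t)\phi(t)\,[y(t)-\phi^T(t)\hat\theta(t-1)],
\label{eq:est}\\
R(t)&=\bar R(t)+\phi(t)\phi^T(t),\qquad \bar R(t)=F(t)R(t-1).\label{eq:inf}
\end{align}
Here $R(t)$ is the information matrix, $P(t)=R^{-1}(t)$ the covariance matrix,
and $F(t)$ the forgetting matrix. It is convenient to specify $F(t)$ through
the symmetric matrix $\bar R(t)$. The benchmarks are the Shin--Lee algorithm
(SL) and the Cao--Schwartz algorithm (DF):
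\begin{equation}\label{eq:bench}
\begin{aligned}
\text{SL}:\quad&\bar R(t)=\mu R(t-1)+\delta I,\\
\text{DF}:\quad&\bar R(t)=R(t-1)-(1-\mu)
\frac{R(t-1)\phi(t)\phi^T(t)R(t-1)}{\phi^T(t)R(t-1)\phi(t)},
\end{aligned}
\end{equation}
with $\mu\in(0,1)$ and $\delta>0$. DF will be applied only to data with
$\|\phi(t)\|^2=c$.

Fix bounds $0<a<b$, and write $\kappa=b/a$.

\begin{definition}[Admissible algorithm]\label{def:adm}
An algorithm of the form (\ref{eq:est})--(\ref{eq:inf}) is admissible if, for
all data, it is
\begin{enumerate}
\item[(a)] causal: $\bar R(t)$ is determined by $t$, the initial values, and
$\phi(i),y(i)$ for $i\le t$;
\item[(b)] proper \cite{GF}: $0<\bar R(t)\le R(t-1)$ for $t\ge1$;
\item[(c)] bounded: $aI\le R(t)\le bI$ for $t\ge0$.
\end{enumerate}
\end{definition}

Let $\err(t)=\hat\theta(t)-\theta$ and
$G(\tau,t)=\sum_{i=\tau+1}^{t}\phi(i)\phi^T(i)$.

\begin{definition}[PE and worst-case rate]
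The data are $(s,\gamma)$-exciting on an interval if
$G(\tau,\tau+s)\ge\gamma I$ whenever the interval contains
$\tau+1,\dots,\tau+s$. They are $(s,\gamma)$-PE if this holds for all
$\tau\ge0$. The worst-case rate of an algorithm is
\[
r(s,\gamma)=\inf\ \liminf_{t\to\infty}\frac1t
\ln\frac{\|\err(0)\|}{\|\err(t)\|},
\]
where the infimum is over all $(s,\gamma)$-PE data and all
$\hat\theta(0)\ne\theta$.
\end{definition}

Exciting data with $\gamma>0$ exist only if $s\ge n\max\{1,\gamma/c\}$. The
worst-case constructions below use the slightly stronger condition
\begin{equation}\label{eq:room}
s\ge 2n\lceil\gamma/c\rceil .
\end{equation}
To describe excitation that deteriorates, we call the interval
$2^k\le t<2^{k+1}$ \emph{stage} $k$.

\begin{definition}[Excitation profile]\label{def:prof}
A profile is a sequence of pairs $(s_k,\gamma_k)$ that satisfy \eqn{eq:room}
and $s_k\le2^{k-3}$ for all large $k$. The data follow the profile if they are
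$(s_k,\gamma_k)$-exciting on stage $k$ for all large $k$.
\end{definition}

The rates will be expressed through
\begin{equation}\label{eq:rho}
g(s,\gamma)=\min\Big\{1,\ \frac{\gamma}{a},\ \frac{b\gamma}{acs}\Big\},
\qquad \varrho(s,\gamma)=\frac{g(s,\gamma)}{s}.
\end{equation}
Since $\gamma\le cs$, we have
\begin{equation}\label{eq:order}
\frac{1}{\max\{a,c\}}\,\frac{\gamma}{s^2}\le\varrho(s,\gamma)
\le\frac{b}{ac}\,\frac{\gamma}{s^2}.
\end{equation}

The error obeys $\err(t)=M(t)\err(t-1)$ with
$M(t)=I-P(t)\phi(t)\phi^T(t)$. Put $p(t)=\phi^T(t)P(t)\phi(t)$ and
$V(t)=\err^T(t)R(t)\err(t)$. The following lemma is the standard Lyapunov
argument \cite{Johnstone,Shin,GF}.

\begin{lemma}\label{lem:lyap}
An admissible algorithm satisfies $0\le p(t)<1$ and
\begin{equation}\label{eq:lyap}
M^T(t)R(t)M(t)=\bar R(t)-[1-p(t)]\phi(t)\phi^T(t)\le\bar R(t)\le R(t-1).
\end{equation}
Hence $V$ is non-increasing, and
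$\|\err(t)\|\le\sqrt\kappa\,\|\err(t_0)\|$ for all $t\ge t_0$.
\end{lemma}

\begin{proof}
The matrix inversion lemma gives $1-p=1/(1+\phi^T\bar R^{-1}\phi)$. Expansion
gives $M^TRM=R-(2-p)\phi\phi^T$, which is the equality in \eqn{eq:lyap}. The
rest follows from (b) and (c).
\end{proof}

\section{Analysis of Existing Forgetting Algorithms}\label{sec:old}

\subsection{Information Matrix Boundedness}

We first recall the known bounds. With $\delta=(1-\mu)a$, the SL update reads
$R(t)-aI=\mu[R(t-1)-aI]+\phi(t)\phi^T(t)$. As in \cite{Shin}, induction shows
that SL is admissible, with $\bar R(t)\ge aI$, provided that
\begin{equation}\label{eq:tune}
\delta=(1-\mu)a,\qquad (1-\mu)(b-a)\ge c,\qquad aI\le R(0)\le bI.
\end{equation}
For DF with $\|\phi(t)\|^2=c$, the eigenvalues of $R(t)$ stay in the smallest
interval containing $c/(1-\mu)$ and the eigenvalues of $R(0)$
\cite[Theorem~3]{SIFt}.

\subsection{Stability Characteristics}

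The next estimate has the same order as that of \cite{GF}. Its short proof is
included for comparison.

\begin{proposition}[Guaranteed rate in SL]\label{prop:old}
Consider SL with \eqn{eq:tune}. If $G(\tau,\tau+s)\ge\gamma I$, then
\[
V(\tau+s)\le\Big[1-\frac{a\gamma}{b(a+c)(1+cs/a)^2}\Big]V(\tau).
\]
Consequently $r(s,\gamma)\ge C_0\gamma/s^3$ with $C_0=C_0(a,b,c)>0$. Moreover,
$\err(t)\to0$ if the data follow a profile with
$\sum_k2^k\gamma_k/s_k^3=\infty$.
\end{proposition}

\begin{proof}
Let $E^2=\sum_{t=\tau+1}^{\tau+s}[\phi^T(t)\err(t-1)]^2$. Within the window,
$\|\err(t)-\err(\tau)\|\le\sqrt{cs}\,E/a$. The triangle inequality in $\ell^2$
then gives $\sqrt\gamma\,\|\err(\tau)\|\le(1+cs/a)E$. Since
$1-p(t)\ge a/(a+c)$, \eqn{eq:lyap} gives
$V(\tau)-V(\tau+s)\ge aE^2/(a+c)$. This proves the estimate. The consequences
follow by applying it to consecutive windows.
\end{proof}

The following theorem shows that the cubic order belongs to the algorithms
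themselves.

\begin{theorem}[Limitation of SL and DF]\label{thm:old}
Let SL or DF be tuned, with $R(0)$ diagonal, so that $aI\le R(t)\le bI$ for all
data with $\|\phi(t)\|^2=c$. There is a constant $C_1=C_1(n,a,b,c)$ such that:
\begin{enumerate}
\item[(i)] $r(s,\gamma)\le C_1\gamma/s^3$ whenever \eqn{eq:room} holds and
$\gamma/s^3\le1/C_1$;
\item[(ii)] every profile with $\sum_k2^k\gamma_k/s_k^3<\infty$ is followed by
some data for which $\err(t)\not\to0$ from some initial error.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, $C$ denotes constants that depend only on $n,a,b,c$. For
constant data $\sqrt c\,u$ with $\|u\|=1$, both rules give
$u^TR(t)u\ge\mu\,u^TR(t-1)u+c$. Hence $\mu\le1-c/b$. Put
$\psi=\sqrt{1-c/b}\in(0,1)$.

\emph{Rotating data.} Given increments $\omega_i\ge0$, let
$\vartheta_i=\omega_1+\dots+\omega_i$ and
\[
u_i=(\cos\vartheta_i,\sin\vartheta_i,0,\dots,0)^T,\qquad
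v_i=(-\sin\vartheta_i,\cos\vartheta_i,0,\dots,0)^T.
\]
Round $i\ge1$ has $n-1$ steps. It presents the coordinate vectors
$3,\dots,n$ and then $u_i$, each multiplied by $\sqrt c$. Start from
$\err(0)=v_0$. Then $R(t)$ consists of a $2\times2$ block and a diagonal
block. The error stays in the first coordinate plane and changes only at the
last step of a round.

Let $R_i$ and $x_iu_i+z_iv_i$ be the information matrix and the error after
round $i$, and put $\beta_i=|v_i^TR_iu_i|$. The first $n-2$ steps of the round
do not increase $|v_i^TRu_i|$, and the last step multiplies it by $\mu$. For
fixed $R$, the derivative of $v^TRu$ with respect to the angle is
$v^TRv-u^TRu$, whose modulus is at most $b$. Therefore
\begin{equation}\label{eq:beta}
\beta_i\le\psi(\beta_{i-1}+b\omega_i),\qquad\beta_0=0.
\end{equation}
With $x_i'=x_{i-1}\cos\omega_i+z_{i-1}\sin\omega_i$, the error update is
\[
x_i=(1-c\,u_i^TR_i^{-1}u_i)x_i',\qquad
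z_i=z_{i-1}\cos\omega_i-x_{i-1}\sin\omega_i-c\,(v_i^TR_i^{-1}u_i)x_i'.
\]
Here $0\le1-c\,u_i^TR_i^{-1}u_i\le\psi^2$ and
$|v_i^TR_i^{-1}u_i|\le\beta_i/a^2$. Define $\sigma_i=|x_i|/z_i$ and
$\epsilon_i=(\omega_i+c\beta_i/a^2)(\sigma_{i-1}+\omega_i)$. If $z_{i-1}>0$
and $\epsilon_i\le\min\{1/2,1-\psi\}$, then
\begin{equation}\label{eq:sigma}
z_i\ge(1-\epsilon_i)z_{i-1}>0,\qquad
\sigma_i\le\psi(\sigma_{i-1}+\omega_i).
\end{equation}
Suppose all $\omega_i\le\bar\omega$. Since $\sigma_0=0$, \eqn{eq:beta} and
\eqn{eq:sigma} up to index $i-1$ imply $\epsilon_i\le C\bar\omega^2$. Fix
$\bar\omega=\bar\omega(a,b,c)\in(0,1]$ so small that
$C\bar\omega^2\le\min\{1/2,1-\psi\}$. Then \eqn{eq:sigma} holds for all $i$ by
induction. Young's convolution inequality gives
$\sum_{i\le j}(\beta_i^2+\sigma_i^2)\le C\sum_{i\le j}\omega_i^2$. It follows
that
\begin{equation}\label{eq:stall}
z_j\ge\exp\Big(-2\sum_{i\le j}\epsilon_i\Big)
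\ge\exp\Big(-C\sum_{i\le j}\omega_i^2\Big).
\end{equation}

\emph{Excitation.} Consider $m\ge2$ consecutive vectors $u_i$ whose increments
are at least $\omega$ and whose total angle is at most $\pi/2$. On the plane,
the smallest eigenvalue of $c\sum u_iu_i^T$ is at least its determinant divided
by its trace, which is
\begin{equation}\label{eq:gram}
\frac cm\sum_{i<j}\sin^2(\vartheta_j-\vartheta_i)
\ge\frac{c\,\omega^2m(m^2-1)}{3\pi^2}\ge\frac{c\,\omega^2m^3}{40}.
\end{equation}
Let $m=\lfloor s/n\rfloor\ge2\lceil\gamma/c\rceil$. A window of $s$ steps
contains $m$ consecutive vectors $u_i$, and contains each of the coordinate
vectors $3,\dots,n$ at least $m$ times. Take the constant increment
$\omega=\sqrt{40\gamma/(cm^3)}$ if this is at most $\pi/(2m)$. Otherwise take
$\omega=\pi/m$, for which the planar sum is $(cm/2)I$. In both cases the data
are $(s,\gamma)$-exciting, and
$\omega^2\le160\gamma/(cm^3)\le C\gamma/s^3$.

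Part (i) now follows from \eqn{eq:stall}. For (ii), use at the steps of stage
$k$ the increment that belongs to $(s_k,\gamma_k)$. These increments tend to
zero. Replace them by zero on finitely many stages, so that all are at most
$\bar\omega$. Then $\sum_i\omega_i^2<\infty$, and \eqn{eq:stall} bounds $z_j$
away from zero.
\end{proof}

\begin{remark}
By \eqn{eq:beta}, a principal axis of $R(t)$ follows slowly turning data
closely. The gain $P(t)\phi(t)$ is then almost parallel to $\phi(t)$, so the
update turns the error and hardly shortens it. A faster algorithm should
remember earlier directions for a whole window, while still keeping
$R(t)\le bI$.
\end{remark}

\section{New Forgetting Algorithm}\label{sec:new}

The new algorithm discounts each sample once, immediately after using it, and
keeps the remainder until the end of a batch. Assume that
\begin{equation}\label{eq:sep}
b\ge2(a+c),\qquad aI\le R(0)\le bI.
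\end{equation}
On a batch $\tau<t\le\tau+\ell$ of length $\ell$, set
\begin{equation}\label{eq:new}
\bar R(t)=aI+w_\ell\,G(\tau,t-1),\qquad
w_\ell=\min\Big\{1,\frac{b}{2c\ell}\Big\}.
\end{equation}
The \emph{score} of a completed batch is
\begin{equation}\label{eq:score}
q=\min\Big\{1,\ \frac{w_\ell}{a}\,\lambda_{\min}\big(G(\tau,\tau+\ell)\big)\Big\}.
\end{equation}
Stage $k$ is divided into consecutive batches as follows.
\begin{enumerate}
\item At the start of the stage, give each power of two
$\ell=1,2,4,\dots,\max\{1,2^{k-3}\}$ the index $J(\ell)=1/\ell$.
\item Run a batch whose length $\ell$ has the largest index, taking the
shortest in a tie. Then set $J(\ell)=q/\ell$.
\item Repeat step 2 until the stage ends. A batch that would overrun the stage
is cut short.
\end{enumerate}
The rule uses only $a$, $b$, $c$ and the past regressors.

\begin{remark}
The ingredients are classical. Restarting from $aI$ is covariance resetting
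\cite{Goodwin}. A weight that enters the information update but not the
estimate update is the parameter $\lambda_2$ of the general adaptation
algorithm in \cite{Landau}. Starting from optimistic indices is an idea from
bandit problems \cite{Robbins}. The contribution here is the coupling of the
weight to the batch length, the selection of that length from the data, and the
resulting rate. Within a batch, $\bar R^{-1}(t)$ and $P(t)$ are obtained by
rank-one updates in $O(n^2)$ operations. Each batch also needs one smallest
eigenvalue, which is zero if $\ell<n$.
\end{remark}

\subsection{Information Matrix Boundedness}

\begin{theorem}[Boundedness of $R(t)$]\label{thm:bound}
Under \eqn{eq:sep}, the proposed algorithm is admissible. In particular,
$aI\le R(t)\le bI$ for all $t$, with or without PE.
\end{theorem}

\begin{proof}
Causality is clear. Since $w_\ell G(\tau,t-1)\le(b/2)I$, we have
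$aI\le\bar R(t)\le R(t)\le(a+b/2+c)I\le bI$. At the first step of a batch,
$\bar R(t)=aI\le R(t-1)$. At every other step,
$R(t-1)-\bar R(t)=(1-w_\ell)\phi(t-1)\phi^T(t-1)\ge0$.
\end{proof}

\subsection{Stability Characteristics}

The first lemma shows that the score certifies a contraction. The second shows
that little time is spent on batches with a poor score.

\begin{lemma}\label{lem:batch}
On a batch that starts after time $\tau$, we have
$\|\err(t)\|\le\|\err(\tau)\|$. If the batch is completed with score $q$, then
$\|\err(\tau+\ell)\|\le\exp(-q/3)\|\err(\tau)\|$.
\end{lemma}

\begin{proof}
Since $\bar R(\tau+1)=aI$, \eqn{eq:lyap} gives
$V(t)\le V(\tau+1)\le a\|\err(\tau)\|^2$. Since $w_\ell\le1$, we also have
$R(t)\ge aI+w_\ell G(\tau,t)$. This proves the first claim, and gives
$(1+q)\|\err(\tau+\ell)\|^2\le\|\err(\tau)\|^2$. Finally,
$1+q\ge2^q\ge\exp(2q/3)$ on $[0,1]$.
\end{proof}

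\begin{lemma}\label{lem:stage}
Let the data be $(s,\gamma)$-exciting on stage $k$, with $s\le2^{k-3}$, and let
$\varrho=\varrho(s,\gamma)$. Call a batch of this stage good if it is completed
and $q\ge\varrho\ell/8$. Then every batch of the stage has length at most
$8/\varrho$, and the batches that are not good have total length at most
$3\min\{2^{k-3},8/\varrho\}$.
\end{lemma}

\begin{proof}
Let $\ell^*$ be the power of two in $[s,2s)$. It is available, since
$2^{k-3}$ is a power of two that is at least $s$. Every completed batch of
length $\ell^*$ has
\[
q\ge\min\Big\{1,\frac\gamma a,\frac{b\gamma}{4acs}\Big\}
\ge\frac{g(s,\gamma)}4\ge\frac{\varrho\ell^*}{8}.
\]
Also $1/\ell^*\ge\varrho/8$. Thus $J(\ell^*)\ge\varrho/8$ throughout the stage,
and every selected length satisfies $1/\ell\ge J(\ell)\ge\varrho/8$.

After a completed batch that is not good, the index of its length is below
$\varrho/8$. That length is then never selected again in the stage. These
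batches therefore have lengths that are distinct powers of two, with sum at
most $2\min\{2^{k-3},8/\varrho\}$. At most one further batch is cut short.
\end{proof}

\begin{theorem}[Stability of the proposed algorithm]\label{thm:main}
Assume \eqn{eq:sep} and $\|\phi(t)\|^2\le c$. The equilibrium
$\err(t)\equiv0$ of the proposed algorithm has the following properties.
\begin{enumerate}
\item[(i)] It is uniformly stable for all data:
$\|\err(t)\|\le\sqrt\kappa\,\|\err(t_0)\|$ for $t\ge t_0$.
\item[(ii)] If the data are $(s,\gamma)$-PE, it is uniformly exponentially
stable, and
\begin{equation}\label{eq:main}
\|\err(t)\|\le8\sqrt\kappa\,
\exp\Big(-\frac{\varrho(s,\gamma)}{40}(t-t_0)\Big)\|\err(t_0)\|,
\qquad t\ge t_0\ge0.
\end{equation}
\item[(iii)] If the data follow a profile with
$\sum_k2^k\gamma_k/s_k^2=\infty$, it is globally asymptotically stable.
\end{enumerate}
\end{theorem}

\begin{proof}
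Part (i) follows from Theorem~\ref{thm:bound} and Lemma~\ref{lem:lyap}.

For (ii), let $B$ be the total length of the good batches contained in
$(t_0,t]$, counting only stages with $2^k\ge8s$. Apply (i) up to the first
batch boundary at or after $t_0$, and Lemma~\ref{lem:batch} from there on. This
gives
\[
\|\err(t)\|\le\sqrt\kappa\,\exp(-\varrho B/24)\|\err(t_0)\|.
\]
The stages with $2^k<8s$ have total length less than $16s\le16/\varrho$. By
Lemma~\ref{lem:stage}, every other stage contained in $(t_0,t]$ contributes at
least $5/8$ of its length to $B$. At most two further stages meet $(t_0,t]$. In
these, at most $48/\varrho$ steps belong to batches that are not good, and at
most $16/\varrho$ steps belong to batches that cross an endpoint of the
interval. Hence
\[
B\ge\tfrac58\max\{0,\ t-t_0-80/\varrho\}.
\]
Since $5/192>1/40$, we obtain $\varrho B/24\ge\varrho(t-t_0)/40-2$. As
$\exp(2)<8$, this proves \eqn{eq:main}.

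For (iii), the same two lemmas show that each late stage multiplies $\|\err\|$
by at most $\exp(-2^k\varrho(s_k,\gamma_k)/40)$. By \eqn{eq:order}, the product
of these factors is zero. Together with (i), this proves the claim.
\end{proof}

The higher rate also improves the response to drift and noise.

\begin{corollary}\label{cor:noise}
In the setting of Theorem~\ref{thm:main}(ii), let
$y(t)=\phi^T(t)\theta(t)+\nu(t)$ with $\|\theta(t)-\theta(t-1)\|\le d_\theta$
and $|\nu(t)|\le d_y$. Then, with $\varrho=\varrho(s,\gamma)$ and an absolute
constant $C_2$,
\[
\limsup_{t\to\infty}\|\hat\theta(t)-\theta(t)\|
\le C_2\sqrt\kappa\,\Big(\frac{d_\theta}{\varrho}
+\frac{d_y}{\sqrt{a\varrho}}\Big).
\]
\end{corollary}

\begin{proof}
The gains depend only on the regressors, so the responses to the initial error,
the drift and the noise add. The first tends to zero. Summing \eqn{eq:main}
bounds the second by $320\sqrt\kappa\,d_\theta/\varrho$.

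The noise response obeys $R(t)x(t)=\bar R(t)x(t-1)+\phi(t)\nu(t)$. Multiplying
by $x^T(t)$ and using the Cauchy--Schwarz inequality gives
\[
x^T(t)R(t)x(t)\le x^T(t-1)\bar R(t)x(t-1)+\nu^2(t).
\]
Divide the past into blocks of $T=\lceil1/\varrho\rceil\le2/\varrho$ steps,
counted backwards from $t$. The noise in one block produces a response of norm
at most $d_y\sqrt{T/a}$ at the end of that block. After $j$ more blocks, this
is multiplied by at most $8\sqrt\kappa\exp(-j/40)$. Summing over $j$ completes
the proof.
\end{proof}

\begin{remark}
Theorems~\ref{thm:bound} and \ref{thm:main} give the boundedness and stability
properties that \cite{Shin} obtains for SL. For fixed $n,a,b,c$, the guaranteed
rate is larger by a factor of order $s$ than the worst-case rate of SL in
Theorem~\ref{thm:old}. The bound in Corollary~\ref{cor:noise} is of order
$d_\theta s^2/\gamma+d_ys/\sqrt\gamma$. The general bound in
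\cite[Theorem~3]{GF} is of order $(d_\theta+d_y)s^3/\gamma$.
\end{remark}

\subsection{Optimality}

We now bound the rate of every admissible algorithm. Data orthogonal to the
error leave it unchanged, and a small tilt $\alpha$ suffices to excite the
remaining direction. A suitable gain could turn this tilt into a contraction of
order $\alpha$. The next lemma chooses the tilt against the current information
matrix. A contraction much larger than $\alpha^2$ then forces a much larger
relative decrease of $V$, which cannot continue while $aI\le R(t)\le bI$.

Put $\Omega=2$ if $n=2$, and $\Omega=3\sqrt\kappa$ if $n\ge3$.

\begin{lemma}\label{lem:tilt}
Consider an admissible algorithm with $e=\err(\tau)\ne0$. Choose a unit vector
$f\perp e$ such that $R(\tau)e\in\operatorname{span}\{e,f\}$ and
$f^TR(\tau)e\le0$. Let $\alpha>0$ satisfy $\eta:=\alpha\sqrt\kappa\le1/2$, and
apply the constant data
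\begin{equation}\label{eq:tilt}
\phi(t)=\phi:=\sqrt{\frac{c}{1+\alpha^2}}\Big(f-\alpha\frac{e}{\|e\|}\Big),
\qquad\tau<t\le\tau+m.
\end{equation}
Then, for every $m\ge1$,
\begin{equation}\label{eq:key}
\ln\frac{\|\err(\tau)\|}{\|\err(\tau+m)\|}
\le18\,\Omega^2\eta^2+\frac14\ln\frac{V(\tau)}{V(\tau+m)}.
\end{equation}
\end{lemma}

\begin{proof}
Use the subscripts $0$ and $1$ for the times $\tau$ and $\tau+m$. Let
$\Phi=M(\tau+m)\cdots M(\tau+1)$, evaluated along the actual trajectory. By
\eqn{eq:lyap} and properness, the matrices
\[
D=R_0-\Phi^TR_1\Phi,\qquad
L=R_0-R_1+m\phi\phi^T=\sum_{t=\tau+1}^{\tau+m}[R(t-1)-\bar R(t)]
\]
are positive semi-definite. Put $h=\alpha\|e\|f$, $v=e+h$ and
$H=\sqrt b\,\|h\|$. Since $\phi^Tv=0$, we have
\[
\Phi v=v,\qquad R_1v=R_0v-Lv,\qquad v^TDv=v^TLv=:\Delta.
\]

\emph{Decomposition of $\Phi h$.} We have $\phi^T\Phi=\xi\phi^T$, where
$\xi=\prod_t[1-p(t)]$. Since $p(t)\ge c/b$, it follows that
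$0<\xi\le\exp(-mc/b)$. The vector $\Phi h-\xi h$ is orthogonal to $\phi$, so
\[
\Phi h=\xi h+\zeta v+z,\qquad z\perp e,\quad z\perp f,
\]
for some scalar $\zeta$. If $n=2$, then $z=0$. From $D\ge0$ we get
$(\Phi h)^TR_1\Phi h\le H^2$, and so $\|\Phi h\|\le\sqrt\kappa\,\|h\|$. Taking
the components along $e$ and along $z$ gives $|\zeta|\le\eta$ and
$\|z\|\le\sqrt\kappa\,\|h\|$. Since $\err(\tau+m)=v-\Phi h$, its component
along $e$ gives
\begin{equation}\label{eq:zeta0}
\|\err(\tau+m)\|\ge(1-\zeta)\|e\|.
\end{equation}

\emph{Estimate of $\zeta$.} Put $W=v^TR_1v$. Substituting the decomposition
into $v^TDh=v^TR_0h-v^TR_1\Phi h$, and using $e^TR_0z=0$, yields
\begin{equation}\label{eq:ident}
\zeta W=(1-\xi)v^TR_0h-v^TDh+\xi\,v^TLh-h^TR_0z+v^TLz.
\end{equation}
The first term is at most $H^2$, because $e^TR_0h\le0$. For the other terms we
use
\[
h^TDh\le H^2,\qquad
\xi^2h^TLh\le\exp(-2mc/b)(1+mc/b)H^2\le H^2,\qquad
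z^TLz\le b\|z\|^2,
\]
where the last bound holds because $\phi^Tz=0$. The Cauchy--Schwarz inequality
for $D$, $L$ and $R_0$ now gives
\[
\zeta W\le H^2+2H\sqrt\Delta+\sqrt b\,\|z\|(H+\sqrt\Delta)
\le\Omega H(H+\sqrt\Delta).
\]

\emph{Comparison with $V$.} Let $d=\ln(V_0/V_1)\ge0$. Since $W\ge a\|e\|^2$, we
have $H\le\eta\sqrt W$. The triangle inequalities for $D$ and $R_1$ give
\[
\sqrt\Delta\le\sqrt{V_0-V_1}+H,\qquad
\sqrt{V_1}\le\sqrt W+H\le\tfrac32\sqrt W.
\]
If $d\le1$, then $V_0-V_1=V_1[\exp(d)-1]\le\frac74dV_1\le4dW$. Therefore
\[
\zeta\le2\Omega\eta(\eta+\sqrt d).
\]
If $d>1$, the same bound follows from $\zeta\le\eta$. Since
$-\ln(1-\zeta)\le2\max\{\zeta,0\}$ for $\zeta\le1/2$, \eqn{eq:zeta0} bounds the
left side of \eqn{eq:key} by
\[
4\Omega\eta^2+4\Omega\eta\sqrt d
\le4\Omega\eta^2+16\Omega^2\eta^2+d/4\le18\Omega^2\eta^2+d/4.\qedhere
\]
\end{proof}

The next proof joins cycles of data that are aligned with the current error, as
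is done for the gradient flow in \cite{Chitour}. Here the cycles must also
respond to the choices of the algorithm.

\begin{theorem}[Limitation of all admissible algorithms]\label{thm:opt}
Let $\chi=1$ if $n=2$, and $\chi=n\kappa$ if $n\ge3$. Every admissible
algorithm has the following properties.
\begin{enumerate}
\item[(i)] If \eqn{eq:room} holds and $g(s,\gamma)\le1/(48n)$, then
$r(s,\gamma)\le16000\,\chi\,\varrho(s,\gamma)$.
\item[(ii)] For every profile with $\sum_k2^k\gamma_k/s_k^2<\infty$ and every
$\hat\theta(0)\ne\theta$, there are data that follow the profile and for which
$\err(t)\not\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(s,\gamma)$ be as in (i), and put $g=g(s,\gamma)$ and
$m=\lfloor s/(2n)\rfloor$. Then $cm\ge\gamma$ and $s/4\le nm\le s/2$. We build
a cycle of $n$ blocks, each consisting of $m$ equal samples. Let
$u_1,\dots,u_n$ be an orthonormal basis with $u_1$ along the error at the start
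of the cycle.

\emph{Case $cs\ge b$.} Here $g=b\gamma/(acs)$. The first $n-1$ blocks use
$\sqrt c\,u_2,\dots,\sqrt c\,u_n$ and do not change the error. The last block
uses \eqn{eq:tilt} with $\alpha^2=3\gamma/(cm)$, so that
$\eta^2\le12ng\le1/4$. Write its sample as $\sqrt c\,u$. The sum of
$\phi\phi^T$ over the cycle is $cm(I-u_1u_1^T+uu^T)$. Since $\alpha\le1/2$, its
smallest eigenvalue satisfies
\[
cm\big[1-(1+\alpha^2)^{-1/2}\big]\ge cm\alpha^2/3=\gamma.
\]
Moreover, $18\Omega^2\eta^2\le216\,n\Omega^2g\le2000\chi g$.

\emph{Case $cs<b$.} Here $g=\gamma/a$. The blocks use $\sqrt{\gamma/m}\,u_i$,
with $u_1$ last, so the sum of $\phi\phi^T$ is $\gamma I$. Only the last block
changes the error. It multiplies $u_1^T\err$ by at least
$(1-g/m)^m\ge1-g\ge\exp(-2g)$.

In both cases the cycle decreases $\ln\|\err\|$ by at most $2000\chi g$ plus
one quarter of the decrease of $\ln V$. Now join any number of cycles, possibly
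with different pairs $(s,\gamma)$ and with zero data between them. Let $t$ be
the end of a cycle, and put $\Lambda=\ln(\|\err(0)\|/\|\err(t)\|)$. Since $V$
is non-increasing and $\ln[V(0)/V(t)]\le2\Lambda+\ln\kappa$, summation gives
$\Lambda\le2000\chi\sum g+\frac14(2\Lambda+\ln\kappa)$, where the sum is over
the cycles. Hence
\begin{equation}\label{eq:total}
\Lambda\le4000\,\chi\sum g+\tfrac12\ln\kappa.
\end{equation}

For (i), join cycles with the same pair $(s,\gamma)$ without gaps. Every window
of $s\ge2nm$ steps contains a whole cycle, so the data are $(s,\gamma)$-PE. At
most $4t/s$ cycles are completed by time $t$, and \eqn{eq:total} gives the
claim.

For (ii), \eqn{eq:order} gives $\sum_k2^k\varrho(s_k,\gamma_k)<\infty$. In
particular, $g(s_k,\gamma_k)\to0$. Use zero data on finitely many initial
stages. Fill every later stage $k$ with as many consecutive cycles for
$(s_k,\gamma_k)$ as fit, followed by zeros. Every window of $s_k$ steps within
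the stage contains a whole cycle, so the data follow the profile. The stage
adds at most $4\cdot2^k\varrho(s_k,\gamma_k)$ to the sum in \eqn{eq:total}.
Thus $\Lambda$ stays bounded above, and $\err(t)\not\to0$.
\end{proof}

\begin{remark}\label{rem:scope}
Under \eqn{eq:sep} and the conditions of Theorem~\ref{thm:opt}(i), the best
worst-case rate among admissible algorithms lies between $\varrho/40$ and
$16000\chi\varrho$. The numerical constants have not been optimised. For $n=2$,
this determines the dependence on all of $a,b,c,s,\gamma$. For $n\ge3$, it
determines the order $\gamma/s^2$ but leaves a gap of order $n\kappa$. If
$g>1/(48n)$, the time constant in \eqn{eq:main} is already $O(n)$ windows, and
no optimality is claimed.
\end{remark}

Table~\ref{tab:sum} collects the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Summary for fixed $n,a,b,c$, under the conditions of the cited results}
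\label{tab:sum}
\begin{tabular}{llll}
\hline
Algorithm & Worst-case rate & Convergence guaranteed on a profile & Results\\
\hline
SL & $\Theta(\gamma/s^3)$ & iff $\sum_k2^k\gamma_k/s_k^3=\infty$
 & Prop.~\ref{prop:old}, Thm~\ref{thm:old}\\
DF & $O(\gamma/s^3)$ & only if $\sum_k2^k\gamma_k/s_k^3=\infty$
 & Thm~\ref{thm:old}\\
Proposed & $\Theta(\gamma/s^2)$ & iff $\sum_k2^k\gamma_k/s_k^2=\infty$
 & Thms~\ref{thm:main}, \ref{thm:opt}\\
Any admissible & $O(\gamma/s^2)$ & only if $\sum_k2^k\gamma_k/s_k^2=\infty$
 & Thm~\ref{thm:opt}\\
\hline
\end{tabular}
\end{table}

\section{Examples}\label{sec:ex}

Both examples are analytical. They assume \eqn{eq:sep}, with the benchmarks
tuned as in \eqn{eq:tune} and Theorem~\ref{thm:old}.

\subsection{Growing Windows}

Suppose that a fixed level $\gamma$ takes about $t^\lambda$ samples to collect
at time $t$, where $0<\lambda<1$. This is the profile $\gamma_k=\gamma$,
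$s_k=\lceil2^{\lambda k}\rceil$. SL converges for all such data exactly when
$\lambda\le1/3$. The proposed algorithm does so exactly when $\lambda\le1/2$.
For $\lambda>1/2$, no admissible algorithm does.

\subsection{Slowly Turning Data}

Let $n=2$ and
\[
\phi(t)=\sqrt c\,(\cos\vartheta_t,\ \sin\vartheta_t)^T,\qquad
\vartheta_t=\bar\omega\ln(1+t),
\]
with $\bar\omega$ from the proof of Theorem~\ref{thm:old}. The increments are
at most $\bar\omega/t$ and are thus square summable. By \eqn{eq:stall}, the
errors of SL and DF from $\err(0)=(0,1)^T$ stay bounded away from zero.

On stage $k$ the increments lie between $\bar\omega2^{-k-1}$ and
$\bar\omega2^{-k}$. By \eqn{eq:gram}, the data follow the profile
$s_k=2^{k-3}$, $\gamma_k=c\bar\omega^2s_k/10240$. The terms
$2^k\gamma_k/s_k^2$ equal a positive constant. By Theorem~\ref{thm:main}(iii),
the proposed algorithm converges to the true parameter on these data from every
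initial estimate.

\section{Conclusion}\label{sec:con}

With fixed covariance bounds, the choice of forgetting rule changes the order
of the worst-case convergence rate. The Shin--Lee and Cao--Schwartz rules are
limited to $\gamma/s^3$ on long windows. Discounting each sample once, and
resetting after a batch whose length is selected from the data, gives
$\gamma/s^2$ and preserves uniform stability. Among causal proper rules, this
order is optimal under weak excitation, and the associated condition on
excitation profiles is exact. The sharp dependence on $n$ and $b/a$ for three
or more parameters remains open.

\begin{thebibliography}{99}

\bibitem{Barabanov}
N.~Barabanov and R.~Ortega. On global asymptotic stability of
$\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting.
\emph{Systems \& Control Letters}, 109:24--27, 2017.

\bibitem{Cao}
L.~Cao and H.~Schwartz. A directional forgetting algorithm based on the
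decomposition of the information matrix. \emph{Automatica}, 36:1725--1731,
2000.

\bibitem{Chitour}
Y.~Chitour, P.~Mason and D.~Prandi. Worst exponential decay rate for degenerate
gradient flows subject to persistent excitation. arXiv:2006.02935, 2020.

\bibitem{Goodwin}
G.~C. Goodwin and K.~S. Sin. \emph{Adaptive Filtering, Prediction and Control}.
Prentice-Hall, 1984.

\bibitem{Johnstone}
R.~M. Johnstone, C.~R. Johnson, R.~R. Bitmead and B.~D.~O. Anderson.
Exponential convergence of recursive least squares with exponential forgetting
factor. \emph{Systems \& Control Letters}, 2:77--82, 1982.

\bibitem{ER}
B.~Lai and D.~S. Bernstein. Exponential resetting and cyclic resetting
recursive least squares. \emph{IEEE Control Systems Letters}, 7, 2023.

\bibitem{GF}
B.~Lai and D.~S. Bernstein. Generalized forgetting recursive least squares:
stability and robustness guarantees. arXiv:2308.04259, 2023.

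\bibitem{SIFt}
B.~Lai and D.~S. Bernstein. SIFt-RLS: subspace of information forgetting
recursive least squares. arXiv:2404.10844, 2024.

\bibitem{Robbins}
T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6:4--22, 1985.

\bibitem{Landau}
I.~D. Landau, R.~Lozano, M.~M'Saad and A.~Karimi. \emph{Adaptive Control:
Algorithms, Analysis and Applications}. Springer, 2nd edition, 2011.

\bibitem{Ortega}
R.~Ortega, J.~G. Romero and S.~Aranovskiy. A new least squares parameter
estimator for nonlinear regression equations with relaxed excitation conditions
and forgetting factor. arXiv:2205.00099, 2022.

\bibitem{Parkum}
J.~Parkum, N.~K. Poulsen and J.~Holst. Recursive forgetting algorithms.
\emph{International Journal of Control}, 55:109--128, 1992.

\bibitem{Praly}
L.~Praly. Convergence of the gradient algorithm for linear regression models in
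the continuous and discrete time cases. Technical report, MINES ParisTech,
2017.

\bibitem{Shin}
H.-S. Shin and H.-I. Lee. A new exponential forgetting algorithm for recursive
least-squares parameter estimation. arXiv:2004.03910, 2020.

\end{thebibliography}

\end{document}
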